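\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\fd}{\stackrel{d}{\rightarrow}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\sloppy
\title[Resonance in ARTFIMA time series]{Resonance and optimal estimation rates for ARTFIMA time series with stable innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The tempering factor $e^{-\lambda}$ of an ARTFIMA$(p,d,\lambda,q)$ model can coincide with an inverse root of its autoregressive or moving average polynomial. Let $d$ be a non-integer and let the innovations have a known symmetric $\alpha$-stable law, $0<\alpha\le2$. At a root of multiplicity $m\ge1$, we prove that the local minimax rate for $\lambda$ is $n^{-1/(\alpha(2m+1))}$, and we find the nonstandard limit law of the Whittle estimator computed over a compact set. Next let $\lambda$ range over $[\lambda_-,\lambda_+]\subset(0,\infty)$, $d$ over a compact set of non-integers that meets $(-1,1)$, and the inverse roots over a disk of radius $R\in(e^{-\lambda_-},1)$. Then $\lambda$ has a uniformly consistent estimator if and only if $p+q=o(\log n)$. In that case the shortest fixed-length confidence interval has half-length of order $n^{-1/(\alpha(2(p+q)+1))}$, with exact constant $4\sinh\lambda_+$ if $p+q\to\infty$.
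\end{abstract}

\maketitle

\section{Introduction}
The autoregressive tempered fractionally integrated moving average (ARTFIMA) model multiplies an ARMA$(p,q)$ filter by $(1-e^{-\lambda}B)^{-d}$, where $B$ is the backward shift. The parameter $\lambda$ sets the range of its semi-long memory. Sabzikar, McLeod and Meerschaert \cite{SMM} developed root-$n$ estimation under finite variance, and automatic selection of $p$ and $q$ has recently been proposed in \cite{LQW}. Kabala and Sabzikar \cite{KS} treated symmetric $\alpha$-stable innovations, following the work of \cite{MGKA} on ARMA and of \cite{KT} on ARFIMA models. Their Theorem 4.7 gives the Whittle estimator an error of order $(\log n/n)^{1/\alpha}$, with a limit that involves the inverse of an information matrix $\mathbf W$. For stable autoregressions, maximum likelihood removes the logarithm \cite{ACD}. One may therefore expect $n^{-1/\alpha}$ to be the optimal rate throughout the ARTFIMA model.

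This paper shows that the expectation fails whenever $p+q\ge1$, and finds the correct rates. We assume that $d\notin\mathbb Z$ and that the innovation law is known, with $0<\alpha\le 2$. Call a parameter \emph{resonant of order $m\ge1$} if $e^{\lambda}$ is a zero of multiplicity $m$ of the autoregressive or moving average polynomial. Such parameters are identifiable interior points of the parameter space of \cite{KS}, but $\mathbf W$ is singular there. We prove three results.
\begin{itemize}
\item Near a resonance of order $m$, the minimax rate for $\lambda$ is $n^{-1/(\alpha(2m+1))}$ (Theorem \ref{thm:local}).
\item Over the bounded classes described in the abstract, the minimax rate is $n^{-1/(\alpha(2(p+q)+1))}$ if $p+q=o(\log n)$, with exact constant $4\sinh\lambda_+$ if also $p+q\to\infty$. For larger orders there is no uniformly consistent estimator (Theorem \ref{thm:global}).
\item At the resonant point itself, the error in $\lambda$ of the Whittle estimator over a compact set has order $(\log n/n)^{1/(\alpha(m+1))}$, without the logarithm if $\alpha=2$. Its limit law depends on the parity of $m$ (Theorem \ref{thm:whittle}).
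\end{itemize}
To our knowledge these results are new even for Gaussian innovations.

The closest earlier results concern other models. Heinrich and Kahn \cite{HK} found exponents of the same form for finite mixtures, together with a gap between pointwise and minimax rates. Our lower bound adapts their idea of matching moments. Here the weights are signed and all but one of them are integers, and the matching is done by the classical Pad\'e approximants of a binomial function. Limit laws that depend on parity were obtained for i.i.d.\ models with singular information in \cite{RCBR}, and we use a similar reparametrization together with the cone argument of Chernoff \cite{Ch}. Our upper bound starts from the familiar fact that a logarithmic derivative turns a branch point into a pole, see \cite[Section 6]{NT}. For Pad\'e analysis of branch points from noisy coefficients, see \cite{CDM}. We also use the observation of Rootz\'en \cite{Ro} that a stable moving average traces out its filter near an extreme.

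Section \ref{sec:model} defines resonance and relates it to $\mathbf W$. Section \ref{sec:minimax} contains the minimax results and Section \ref{sec:whittle} treats the Whittle estimator. Section \ref{sec:examples} works out two low order models. The proofs are in Section \ref{sec:proofs}.

\section{The ARTFIMA model and its resonant parameters}\label{sec:model}
We begin with the two standing assumptions.

{\bf Assumption 1:} The innovations $\{Z(t)\}_{t\in\mathbb Z}$ are i.i.d.\ symmetric $\alpha$-stable ($S\alpha S$), with $\EE e^{ixZ(t)}=e^{-|x|^\alpha}$ and known $\alpha\in(0,2]$.

{\bf Assumption 2:} The real polynomials $\Phi(z)=1-\phi_1z-\dots-\phi_pz^p$ and $\Theta(z)=1+\theta_1z+\dots+\theta_qz^q$ are coprime, have degrees exactly $p$ and $q$, and do not vanish for $|z|\le1$. Moreover $d\in\mathbb R\setminus\mathbb Z$ and $\lambda>0$.

Let $E_{p,q}\subset\mathbb R^{p+q+2}$ be the open set of vectors $\beta=(\phi_1,\dots,\phi_p,d,\lambda,\theta_1,\dots,\theta_q)$ that satisfy Assumption 2. We write $\rho=e^{-\lambda}$ and $M=p+q$. The reciprocals of the $M$ zeros of $\Phi\Theta$, counted with multiplicity, are the \emph{inverse roots} of $\beta$. The stationary ARTFIMA$(p,d,\lambda,q)$ series is
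\[
X(t)=A_\beta(B)Z(t),\qquad A_\beta(z)=\frac{\Theta(z)}{\Phi(z)}(1-\rho z)^{-d}.
\]
We observe $X(1),\dots,X(n)$. As in \cite{KS}, put $g_\beta(\omega)=|A_\beta(e^{-i\omega})|^2$ and
\[
\mathbf W(\beta)=\int_{-\pi}^{\pi}\{\partial_\beta\log g_\beta(\omega)\}\{\partial_\beta\log g_\beta(\omega)\}^{\top}d\omega .
\]

For $f(z)=\sum_jf_jz^j$ with real coefficients we write $\|f\|_r=\max_{|z|\le r}|f(z)|$, $|f|_a=(\sum_j|f_j|^a)^{1/a}$ and $\langle f,h\rangle=\sum_jf_jh_j$. Logarithms of filters are chosen to vanish at $z=0$. The constant $C$ may change from line to line.

\begin{defn}
The \emph{order of resonance} $m(\beta)$ is the number of inverse roots of $\beta$ that equal $e^{-\lambda}$.
\end{defn}

\begin{prop}\label{prop:W}
Let $\beta\in E_{p,q}$, $m=m(\beta)$ and $v(z)=z/(1-\rho z)$. Let $V_\beta$ be the real span of the partial derivatives of $\log A_\beta(z)$ with respect to $\beta$.
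\begin{itemize}
\item[(a)] The maps $\beta\mapsto A_\beta$ and $\beta\mapsto g_\beta$ are injective on $E_{p,q}$.
\item[(b)] If $m=0$, then $\mathbf W(\beta)$ is invertible. If $m\ge1$, then $\operatorname{rank}\mathbf W(\beta)=\dim V_\beta=M+1$ and $v^{m+1}\notin V_\beta$.
\end{itemize}
\end{prop}

\begin{rem}
It follows that \cite[Theorem 4.7]{KS} needs the extra hypothesis $\Phi(e^{\lambda})\Theta(e^{\lambda})\ne0$. The need comes from tempering: in ARMA and ARFIMA models, the absence of redundant factors already makes the information matrix invertible \cite{Mc}.
\end{rem}

\section{Minimax estimation of the tempering parameter}\label{sec:minimax}
In this section we find how accurately $\lambda$ can be estimated by any method. Fix $\eta\in(0,1/2)$.

\begin{defn}
For $S\subset E_{p,q}$, let $\RR_n(S)$ be the infimum of all $x>0$ for which some estimator $\hat\lambda$ satisfies $\sup_{\beta\in S}\PP_\beta(|\hat\lambda-\lambda|>x)\le\eta$.
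\end{defn}

Thus $\RR_n(S)$ is the optimal half-length of a fixed-length confidence interval of level $1-\eta$.

{\bf Assumption 3:} The numbers $0<\lambda_-<\lambda_+<\infty$ and $R\in(e^{-\lambda_-},1)$, and the nonempty compact set $D\subset\mathbb R\setminus\mathbb Z$, are fixed. The class $\K_{p,q}$ consists of all $\beta\in E_{p,q}$ with $d\in D$, $\lambda\in[\lambda_-,\lambda_+]$, and inverse roots of modulus at most $R$. The orders $p,q$ are known and may depend on $n$.

The first two lemmas give the lower bounds. One supplies pairs of nearly equal filters, and the other shows that the data cannot separate such filters.

\begin{lemma}\label{lem:pade}
Let $d\in\mathbb R\setminus\mathbb Z$, $k\ge1$, and let $x_1,\dots,x_k$ be the zeros of the Jacobi polynomial $P_k^{(d,-d)}$. Then $x_i\ne-x_j$ for all $i,j$, and
\[
F(y):=\Big(\frac{1-y}{1+y}\Big)^{d}\prod_{i=1}^k\frac{1-x_iy}{1+x_iy}=1+O(y^{2k+1}),\qquad y\to0 .
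\]
If $|d|<1$, then all $x_i$ lie in $(-1,1)$ and, for complex $|y|<1$,
\begin{equation}\label{eq:padebound}
|\log F(y)|\le8\Big(\frac{|y|}{2(1-|y|^2)}\Big)^{2k+1}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:twopoint}
For each $s>1$ there is $c=c(\alpha,\eta,s)>0$ such that the following holds for large $n$. Let $A,\tilde A$ be analytic on a neighborhood of $\{|z|\le s\}$, with real coefficients and $A(0)=\tilde A(0)=1$. Suppose that
\[
\max(\|A\|_s,\|1/A\|_s)\le e^{\sqrt n},\qquad\|\tilde A/A-1\|_s\le cn^{-1/\alpha}.
\]
Then the laws of $(A(B)Z(t))_{t=1}^n$ and $(\tilde A(B)Z(t))_{t=1}^n$ are at total variation distance less than $1-2\eta$.
\end{lemma}

The next two lemmas give the upper bounds. The first shows that the pairs obtained from Lemma \ref{lem:pade} are essentially the worst possible.

\begin{lemma}\label{lem:stability}
Fix $r\in(0,1)$ and $s>1/r$, and put $\varphi_y(w)=s(w-y)/(s^2-\bar yw)$. Let $\beta,\tilde\beta\in\K_{p,q}$, and let $y_1,\dots,y_{2M}$ list their inverse roots. Suppose that $0<\epsilon_0\le e^{-\lambda_+}/(4s)$, $0\le k\le2M$, and $|\varphi_\rho(y_i)|\ge2\epsilon_0$ for all $i>k$. Then
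\[
\min\{|\varphi_\rho(\tilde\rho)|,\epsilon_0\}\le4\Big(C\epsilon_0^{\,k-2M}\,\|\log(A_{\tilde\beta}/A_\beta)\|_r\Big)^{1/(k+1)},
\]
where $C$ depends only on $r,s,D$ and $\lambda_+$.
\end{lemma}

\begin{lemma}\label{lem:confidence}
Fix $r\in(0,1)$ and suppose that $M=o(\log n)$. There are relatively open sets $\CC_n\subset\K_{p,q}$, computed from the sample, and a constant $C$ that does not depend on the orders, with the following property. For all large $n$ and every $\beta\in\K_{p,q}$, with $\PP_\beta$-probability at least $1-\eta$,
\[
\beta\in\CC_n\quad\text{and}\quad\sup_{\gamma,\tilde\gamma\in\CC_n}\|\log(A_{\tilde\gamma}/A_\gamma)\|_r\le Cn^{-1/\alpha}.
\]
\end{lemma}

\begin{theorem}\label{thm:local}
Let Assumption 1 hold, let $p,q$ be fixed, and let $\beta_0\in E_{p,q}$ have order of resonance $m\ge1$. For every sufficiently small open neighborhood $U$ of $\beta_0$,
\[
\RR_n(U)\asymp n^{-1/(\alpha(2m+1))}.
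\]
In contrast, some estimator $\hat d$ satisfies $\sup_{\beta\in U}\PP_\beta(|\hat d-d|>Cn^{-1/\alpha})\le\eta$ for large $n$.
\end{theorem}

The global rate can be slower than all of these local rates, because autoregressive and moving average inverse roots can approach $e^{-\lambda}$ together.

\begin{theorem}\label{thm:global}
Let Assumptions 1 and 3 hold, with $D\cap(-1,1)\ne\emptyset$, and let $M=p+q$.
\begin{itemize}
\item[(a)] If $M=o(\log n)$, in particular if the orders are fixed, then
\[
\RR_n(\K_{p,q})\asymp n^{-1/(\alpha(2M+1))}.
\]
\item[(b)] If $M=o(\log n)$ and $M\to\infty$, then
\[
\lim_{n\to\infty}n^{1/(\alpha(2M+1))}\,\RR_n(\K_{p,q})=4\sinh\lambda_+ .
\]
\item[(c)] An estimator of $\lambda$ that is uniformly consistent over $\K_{p,q}$ exists if and only if $M=o(\log n)$.
\end{itemize}
\end{theorem}

\begin{rem}
Each lower bound uses two parameters with the same $d$, so the slow rates do not come from confounding of $\lambda$ with $d$. The condition $D\cap(-1,1)\ne\emptyset$ is not used in the upper bounds. We make no claim about the computational cost of the estimators that attain them.
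\end{rem}

\section{The Whittle estimator at resonance}\label{sec:whittle}
Let $p,q$ be fixed, and let $K\subset E_{p,q}$ be a compact set with the true parameter $\beta_0$ in its interior. Let $\beta_n$ be a measurable minimizer over $K$ of
\[
Q_n(\beta)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_{t=1}^nX(t)e^{-it\omega}\Big|^2\frac{d\omega}{g_\beta(\omega)} .
\]
This is the contrast of \cite{KS}, up to a factor that does not involve $\beta$.

Put $\delta_n=(\log n/n)^{1/\alpha}$ if $\alpha<2$ and $\delta_n=n^{-1/2}$ if $\alpha=2$. Define
\[
C_n(j)=\sum_{t=1}^nZ(t)Z(t+j),\qquad\xi_n(j)=\frac{C_n(j)}{\delta_nC_n(0)}.
\]
The finite dimensional distributions of $(\xi_n(j))_{j\ge1}$ converge to those of a sequence $(\xi(j))_{j\ge1}$. If $\alpha=2$, the $\xi(j)$ are i.i.d.\ standard normal. If $\alpha<2$, then by \cite[Theorem 3.3]{DR} the variables $n^{-2/\alpha}C_n(0)$ and $(n\log n)^{-1/\alpha}C_n(j)$, $j\ge1$, converge jointly to independent variables $Y(0)$ and $Y(j)$. Here $Y(0)$ is positive $\alpha/2$-stable and the other $Y(j)$ are i.i.d.\ $S\alpha S$, so that $\xi(j)=Y(j)/Y(0)$.

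\begin{theorem}\label{thm:whittle}
Let Assumption 1 hold, let $K$ and $\beta_n$ be as above, and suppose that $m=m(\beta_0)\ge1$. Put $\nu=1$ if $e^{\lambda_0}$ is a zero of $\Phi_0$, and $\nu=-1$ if it is a zero of $\Theta_0$. Let $\chi\neq0$ be the component of $\{z/(1-\rho_0z)\}^{m+1}$ orthogonal to $V_{\beta_0}$, and set
\[
c_0=e^{(m+1)\lambda_0}\,\Big|\binom{-\nu d_0}{m+1}\Big|^{-1}\,\frac{|\chi|_\alpha}{|\chi|_2^2}.
\]
Then $\beta_n\to\beta_0$ in probability, $d_n-d_0=O_P(\delta_n)$, and
\[
\frac{(\lambda_n-\lambda_0)^{m+1}}{\delta_n}\fd
\begin{cases}c_0\,\xi(1),&m\text{ even},\\ c_0\max\{\xi(1),0\},&m\text{ odd}.\end{cases}
\]
\end{theorem}

\section{Two low order models}\label{sec:examples}
The ARTFIMA$(1,d,\lambda,0)$ model is resonant when $\phi_1=e^{-\lambda}$. Along the line $(\rho,\phi_1)=(\rho_0+\tau,\rho_0-d\tau)$, with $v=z/(1-\rho_0z)$,
\[
\log\frac{A_\beta}{A_{\beta_0}}=\frac{d(1+d)}2\tau^2v^2+\frac{d(1-d^2)}3\tau^3v^3+O(\tau^4).
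\]
The size of $\tau$ appears at second order and its sign only at third order. For Gaussian innovations, the Whittle error in $\lambda$ at $\beta_0$ is accordingly of order $n^{-1/4}$, and the minimax rate nearby is $n^{-1/6}$.

The solar flare data in \cite{KS} are fitted by an ARTFIMA$(1,d,\lambda,1)$ model with $\alpha=1.639$. For these values the exponent $1/\alpha$ is about $0.61$, while the exponent $1/(5\alpha)$ of Theorem \ref{thm:global} is about $0.12$. The least favorable pairs are built from the Jacobi zeros $-d/2\pm\sqrt{(4-d^2)/12}$. This is a worst case statement about the model. The particular values fitted in \cite{KS} are not resonant.

\section{Appendix}\label{sec:proofs}

{\it Proof of Proposition \ref{prop:W}:}
The function $g_\beta$ gives the real part of $\log A_\beta$ on the unit circle, and hence determines $A_\beta$. The rational function $A_\beta'/A_\beta$ has exactly one pole with a non-integer residue, namely $1/\rho$, and its residues add up to $q-p-d$. So $A_\beta$ determines $\rho$, $d$, and then $\Theta/\Phi$. This proves (a).

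An analytic function that vanishes at $0$ is determined by its real part on the circle, so $\operatorname{rank}\mathbf W(\beta)=\dim V_\beta$. Since $d\ne0$, the space $V_\beta$ is spanned by
\[
\log(1-\rho z),\qquad v,\qquad z^i/\Phi\ \ (1\le i\le p),\qquad z^j/\Theta\ \ (1\le j\le q).
\]
By Assumption 2, the last $M$ functions form a basis of the space of functions $zS(z)/(\Phi(z)\Theta(z))$ with $S$ a real polynomial of degree less than $M$. For $k\ge1$, this space contains $v^k$ if and only if $k\le m$. The logarithm is not rational, and (b) follows.
\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{lem:pade}:}
The approximation is classical. We derive it because we need its constant. Let $h(x)=((x-1)/(x+1))^d$ and $J(x)=\prod_i(x-x_i)$. Rodrigues' formula \cite[Section 4.3]{Sz} reads
\begin{equation}\label{eq:rodrigues}
h(x)J(x)=\frac{k!}{(2k)!}\Big(\frac{\partial}{\partial x}\Big)^{k}\big[(x^2-1)^kh(x)\big].
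\end{equation}
At infinity, the bracket is a monic polynomial of degree $2k$ plus a series in negative powers of $x$. Hence $hJ=\tilde J+O(x^{-k-1})$ for a monic polynomial $\tilde J$ of degree $k$, and
\begin{equation}\label{eq:pade}
hJ/\tilde J=1+O(x^{-2k-1}).
\end{equation}
Multiply the logarithmic derivative of \eqref{eq:pade} by $(x^2-1)J\tilde J$. The result is a bounded polynomial, so
\[
2dJ\tilde J+(x^2-1)(J'\tilde J-J\tilde J')=c_k
\]
is constant. Since $h$ is not rational, $c_k\ne0$. Therefore $J$ and $\tilde J$ are coprime.

From $h(x)h(-x)=1$ and \eqref{eq:pade} we get $J(x)J(-x)-\tilde J(x)\tilde J(-x)=O(1/x)$, so this polynomial vanishes. Coprimality gives $\tilde J(x)=\prod_i(x+x_i)$. It follows that $x_i\ne-x_j$ and that $F(y)=(hJ/\tilde J)(1/y)=1+O(y^{2k+1})$. Moreover
\begin{equation}\label{eq:logF}
(\log F)'(y)=\frac{-c_k\,y^{2k}}{(1-y^2)\prod_i(1-x_i^2y^2)}.
\end{equation}
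Computing $J(\pm1)$ from \eqref{eq:rodrigues} gives
\[
c_k=2dJ(1)\tilde J(1)=2d\,4^k\binom{2k}{k}^{-2}\prod_{j=1}^k\Big(1-\frac{d^2}{j^2}\Big).
\]
If $|d|<1$, then $J$ is an orthogonal polynomial for a positive weight on $(-1,1)$, so its zeros lie in that interval. Also $\binom{2k}k\ge4^k/(2\sqrt k)$ gives $|c_k|\le8k4^{-k}$. Integrating \eqref{eq:logF} from $0$ to $y$, we obtain $|\log F(y)|\le8(|y|/2)^{2k+1}(1-|y|^2)^{-k-1}$, which implies \eqref{eq:padebound}.
\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{lem:twopoint}:}
Let $f$ be the density of $Z=Z(0)$. The Kullback--Leibler divergence of $f(\cdot-y)$ from $f$ is $\mathrm{kl}(y)=\EE[\log f(Z)-\log f(Z+y)]$. We claim that
\begin{equation}\label{eq:kl}
\EE\,\mathrm{kl}(\sigma Z)\le C\sigma^\alpha,\qquad\sigma\ge0.
\end{equation}
For $\alpha=2$ this is clear from $\mathrm{kl}(y)=y^2/4$. For $\alpha<2$, the density is smooth, $f(x)\asymp(1+|x|)^{-1-\alpha}$, and $f^{(j)}(x)=O(|x|^{-1-\alpha-j})$, see \cite[Chapter 2]{Zo}. So $(\log f)'$ is odd and bounded, and $(\log f)''$ is bounded. Taylor's formula gives $\mathrm{kl}(y)\le Cy^2$. Also $f(x)/f(x+y)\le C(1+|y|)^{1+\alpha}$. Together these give $\mathrm{kl}(y)\le C\log(1+y^2)$, and \eqref{eq:kl} follows from
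\[
\EE\log(1+\sigma^2Z^2)=\int_0^\infty\frac{2y\,\PP(\sigma|Z|>y)}{1+y^2}\,dy\le C\sigma^\alpha\int_0^\infty\frac{y^{1-\alpha}}{1+y^2}\,dy .
\]

Put $u=\tilde A/A-1$, so that $u_0=0$ and $|u_j|\le cn^{-1/\alpha}s^{-j}$. Let $X=A(B)Z$ and $\tilde X=\tilde A(B)Z$. Define
\[
Z^*(t)=Z(t)+1_{\{t>-n\}}\,u(B)Z(t),\qquad X^*=A(B)Z^* .
\]
The sequences $Z^*$ and $Z$ agree up to time $-n$ and generate the same filtration. For $t>-n$, the conditional density of $Z^*(t)$ given the past is $f$ shifted by $u(B)Z(t)$, an $S\alpha S$ variable of scale $|u|_\alpha$. By the chain rule and \eqref{eq:kl}, the divergence of $(Z^*(t))_{t\le n}$ from $(Z(t))_{t\le n}$ is at most $Cn|u|_\alpha^\alpha\le Cc^\alpha$. The same bound then holds for the divergence of $(X^*(t))_{t=1}^n$ from $(X(t))_{t=1}^n$.

It remains to compare $X^*$ with $\tilde X$. Let $a_j$ and $\tilde c_j$ be the coefficients of $A$ and $1/\tilde A$. For $1\le t\le n$,
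\[
\tilde X(t)-X^*(t)=\Delta(t):=\sum_{i\le-n}a_{t-i}\,u(B)Z(i).
\]
So $(X^*(t))_{t=1}^n$ is obtained from $(\tilde X(t))_{t=1}^n$ by subtracting $\sum_{j=0}^{t-1}\tilde c_j\Delta(t-j)$ from the innovation $Z(t)$, for each $1\le t\le n$. These shifts depend only on $Z(i)$, $i<-n$. Since $|a_j|,|\tilde c_j|\le2e^{\sqrt n}s^{-j}$, they are $S\alpha S$ with scale at most $Ce^{2\sqrt n}s^{-n}$. By \eqref{eq:kl}, the divergence of $(X^*(t))_{t=1}^n$ from $(\tilde X(t))_{t=1}^n$ is at most $Cn(e^{2\sqrt n}s^{-n})^\alpha\to0$. Pinsker's inequality and a small choice of $c$ finish the proof.
\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{lem:stability}:}
Let $\delta=\|\log(A_{\tilde\beta}/A_\beta)\|_r$ and $\epsilon=\min\{|\varphi_\rho(\tilde\rho)|,\epsilon_0\}$. We may assume $\epsilon>0$. The derivative of $w\mapsto\log(A_{\tilde\beta}/A_\beta)(1/w)$ is the rational function
\[
G(w)=\frac{d}{w-\rho}-\frac{\tilde d}{w-\tilde\rho}+\frac{\tilde d-d}{w}+\sum_{i=1}^{2M}\frac{\pm1}{w-y_i}.
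\]
Since $1/s<r$, Cauchy's estimate gives $|G|\le C\delta$ on $|w|=s$. Each $\varphi_y$ has modulus one on that circle and vanishes at $y$. By the maximum principle,
\begin{equation}\label{eq:maxprinciple}
\Big|G\,\varphi_0\,\varphi_\rho\,\varphi_{\tilde\rho}\prod_{i=1}^{2M}\varphi_{y_i}\Big|\le C\delta\qquad\text{on }|w|\le s .
\end{equation}

By Chebyshev's theorem, a monic polynomial of degree $k+1$ has maximum modulus at least $2(\epsilon/4)^{k+1}$ on $[0,\epsilon]$. So there is $x\in(0,\epsilon)$ with
\[
\big|x-|\varphi_\rho(\tilde\rho)|\big|\prod_{i=1}^k\big|x-|\varphi_\rho(y_i)|\big|\ge(\epsilon/4)^{k+1}.
\]
The set $\Gamma=\{w:|\varphi_\rho(w)|=x\}$ is a circle of radius at most $sx$. It encloses $\rho$ but not $\tilde\rho$. On and inside $\Gamma$ we have $|w|\ge\rho-2sx\ge e^{-\lambda_+}/2$.

The quantity $|\varphi_y(w)|$ is the pseudo-hyperbolic distance between $y$ and $w$ in the disk of radius $s$. The triangle inequality therefore gives $|\varphi_y(w)|\ge|x-|\varphi_\rho(y)||$ for $w\in\Gamma$. For $y=y_i$ with $i>k$, the right side is at least $\epsilon_0$. Hence $G$ has no pole on $\Gamma$, and \eqref{eq:maxprinciple} yields
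\[
|G|\le C\delta\,x^{-1}(4/\epsilon)^{k+1}\epsilon_0^{\,k-2M}\qquad\text{on }\Gamma .
\]
On the other hand, the residues of $G$ inside $\Gamma$ add up to $d$ plus an integer. Thus
\[
0<\operatorname{dist}(D,\mathbb Z)\le\frac1{2\pi}\Big|\oint_\Gamma G(w)\,dw\Big|\le C\delta\,(4/\epsilon)^{k+1}\epsilon_0^{\,k-2M},
\]
which is the assertion.
\hfill$\Box$

\medskip
{\it Proof of Lemma \ref{lem:confidence}:}
All bounds below are uniform in the true parameter $\beta$ and the candidate $\gamma$, both in $\K_{p,q}$. Put $u=A_\beta/A_\gamma-1$ and fix $s\in(1,1/R)$. Since $\|A_\gamma^{\pm1}\|_s\le C^{M+1}=n^{o(1)}$, the $j$th coefficients of $A_\gamma$, $1/A_\gamma$ and $u$ are bounded by $n^{o(1)}s^{-j}$.

Let $\ell=\lceil\log^2n\rceil$ and $I=\{\ell+1,\dots,n-\ell\}$. Define residuals $e_\gamma(t)=\sum_{j=0}^\ell c_j(\gamma)X(t-j)$ for $\ell<t\le n$, where $c_j(\gamma)$ are the coefficients of $1/A_\gamma$. With probability $1-O(1/n)$ we have $|Z(t)|\le(n+|t|)^{2/\alpha}$ for all $t\in\mathbb Z$, and we work on this event. Then, for every fixed $a>0$,
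\begin{equation}\label{eq:residual}
e_\gamma(t)=Z(t)+\sum_{k=1}^\ell u_kZ(t-k)+O(n^{-a}).
\end{equation}

For a sequence $x$ put $N(x)=\max_{0\le j\le\ell}(1+j)^{-2/\alpha}|x_j|$. Note that $\sum_{k\le\ell}|u_k|\le n^{o(1)}N(u)$. We shall define statistics $S_0(\gamma),\dots,S_\ell(\gamma)$, continuous in $\gamma$, and a constant $L=L(\alpha,\eta)\ge1$, and set
\[
\CC_n=\{\gamma\in\K_{p,q}:N(S(\gamma))<2Ln^{-1/\alpha}\}.
\]
We shall show that, outside a further event of probability at most $\eta/2$,
\begin{equation}\label{eq:linear}
S_j(\gamma)=\varepsilon_j+\Lambda u_j+o\big(N(u)+n^{-1/\alpha}\big),\qquad0\le j\le\ell,
\end{equation}
for all $\gamma\in\CC_n\cup\{\beta\}$, where $N(\varepsilon)\le Ln^{-1/\alpha}$ and $|\Lambda|\ge1/L$.

This suffices. Taking $\gamma=\beta$, so that $u=0$, shows that $\beta\in\CC_n$. For $\gamma\in\CC_n$, \eqref{eq:linear} gives $N(u)\le4L^2n^{-1/\alpha}$. Hence
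\[
\|u\|_r\le N(u)\sum_{j\ge1}(1+j)^{2/\alpha}r^j+n^{o(1)}s^{-\ell}\le Cn^{-1/\alpha},
\]
and the lemma follows by taking logarithms and using the triangle inequality.

\emph{The case $\alpha<2$.} Let $T$ maximize $|Z(t)|$ over $t\in I$. If $L$ is large, then for large $n$, with probability at least $1-\eta/2$,
\begin{align}
|Z(t)|&\le|Z(T)|-n^{1/\alpha}/L&&\text{for all }t\in I\setminus\{T\},\label{eq:gap}\\
|Z(T+j)|&\le L(1+|j|)^{2/\alpha}&&\text{for all }j\ne0.\label{eq:isolated}
\end{align}
For \eqref{eq:gap}, the two largest values of $n^{-1/\alpha}|Z(t)|$, $t\in I$, converge in law to the two largest points of a Poisson process, which are distinct. For \eqref{eq:isolated}, given $T$ and $Z(T)$, every other $|Z(t)|$ is stochastically at most $|Z(0)|$. So \eqref{eq:isolated} fails with probability at most $CL^{-\alpha}\sum_j(1+|j|)^{-2}$.

The time $T$ can be read from the data. Call $t\in I$ \emph{quiet} if $|X(t-j)|\le n^{1/(2\alpha)}$ for $1\le j\le\ell$. Let $\hat T$ be a quiet time at which $|X(t)|$ is largest, or $\ell+1$ if there is none. By \eqref{eq:isolated}, $|X(T-j)|\le n^{o(1)}$ for $1\le j\le\ell$, so $T$ is quiet. At every quiet time, \eqref{eq:residual} with $\gamma=\beta$ gives $|X(t)-Z(t)|\le n^{1/(2\alpha)+o(1)}$. By \eqref{eq:gap}, $\hat T=T$.

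Set $S_0=0$ and $S_j(\gamma)=n^{-1/\alpha}e_\gamma(\hat T+j)$ for $1\le j\le\ell$. By \eqref{eq:residual} and \eqref{eq:isolated},
\[
n^{1/\alpha}S_j(\gamma)=Z(T+j)+Z(T)u_j+O\big(n^{o(1)}N(u)\big)+o(1).
\]
This is \eqref{eq:linear} with $\Lambda=n^{-1/\alpha}Z(T)$, $\varepsilon_0=0$, and $\varepsilon_j=n^{-1/\alpha}Z(T+j)$ for $j\ge1$.

\emph{The case $\alpha=2$.} Here $\EE Z(t)^2=2$. Set
\begin{align*}
S_j(\gamma)&=\frac1{2|I|}\sum_{t\in I}e_\gamma(t)e_\gamma(t+j)-1_{\{j=0\}},\\
H_{k,l}&=\frac1{2|I|}\sum_{t\in I}Z(t-k)Z(t-l)-1_{\{k=l\}},
\end{align*}
and $\varepsilon_j=H_{0,-j}$. We have $\EE H_{k,l}^2\le C/n$. By Chebyshev's inequality, if $L$ is large, then for large $n$ both $N(\varepsilon)\le Ln^{-1/2}$ and $\max_{|k|,|l|\le\ell}|H_{k,l}|\le\ell^2n^{-1/2}$ hold with probability at least $1-\eta/2$. Substituting \eqref{eq:residual} gives
\[
S_j(\gamma)=\varepsilon_j+u_j+\sum_{k=1}^{\ell-j}u_ku_{k+j}+O\big(n^{-1/2+o(1)}N(u)\big)+o(n^{-1/2}).
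\]
Let $\gamma\in\CC_n$. Since $u_0=0$ and $N(u)\le n^{o(1)}$, the case $j=0$ gives $\sum_{k\le\ell}u_k^2\le n^{-1/2+o(1)}$. Thus $N(u)\le n^{-1/4+o(1)}$. For every $j$ the quadratic term is then at most $n^{o(1)}N(u)^2=o(N(u))$. This is \eqref{eq:linear} with $\Lambda=1$.
\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{thm:local}:}
We first record two facts that are also used in the next proof. If $\beta,\tilde\beta\in S$ and the two laws of the sample are at total variation distance less than $1-2\eta$, then
\begin{equation}\label{eq:lecam}
\RR_n(S)\ge|\lambda-\tilde\lambda|/2 .
\end{equation}
Otherwise some event $\{|\hat\lambda-\lambda|\le x\}$ would have probability at least $1-\eta$ under $\beta$ and at most $\eta$ under $\tilde\beta$.

Next, for $\rho_0\in(0,1)$ let $\psi(y)=(\rho_0+y)/(1+\rho_0y)$ and $b(z)=(z-\rho_0)/(1-\rho_0z)$. A direct calculation gives
\begin{equation}\label{eq:mobius}
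\frac{1-\psi(y)z}{1-\rho_0z}=\frac{1-yb(z)}{1-yb(0)}.
\end{equation}
Take $d$, $x_1,\dots,x_k$ and $F$ from Lemma \ref{lem:pade}. For small real $\tau$, let $\beta(\tau)$ have memory parameter $d$ and $\rho=\psi(\tau)$. For each $i\le k$, give it \emph{either} the autoregressive inverse root $\psi(\tau x_i)$ \emph{or} the moving average inverse root $\psi(-\tau x_i)$. These choices, and any other inverse roots, do not depend on $\tau$. Whichever choices are made, \eqref{eq:mobius} gives
\begin{equation}\label{eq:pair}
\frac{A_{\beta(-\tau)}(z)}{A_{\beta(\tau)}(z)}=\frac{F(\tau b(z))}{F(\tau b(0))}.
\end{equation}

For the lower bound take $\rho_0=e^{-\lambda_0}$, $d=d_0$ and $k=m$. Put all $m$ moving roots in the resonant polynomial and keep the other inverse roots of $\beta_0$. The $x_i$ are the zeros of a real polynomial, so $\beta(\tau)$ is real, and it lies in $U$ for small $\tau$. For $s>1$ close to $1$, \eqref{eq:pair} gives $\|A_{\beta(-\tau)}/A_{\beta(\tau)}-1\|_s\le C|\tau|^{2m+1}$. So Lemma \ref{lem:twopoint} applies when $\tau$ is a small multiple of $n^{-1/(\alpha(2m+1))}$. Since $\psi'(0)>0$, \eqref{eq:lecam} gives the lower bound.

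For the upper bound, a small $U$ is contained in a class $\K_{p,q}$ as in Assumption 3. Take $r=1/2$ and $s=3$. Choose $\epsilon_0\le e^{-\lambda_+}/12$ so that $|\varphi_{\rho_0}(y)|>3\epsilon_0$ for every inverse root $y\ne\rho_0$ of $\beta_0$. If $U$ is small, Lemma \ref{lem:stability} applies with $k=2m$ to any two points of $U$. Let $\hat\beta$ be the first point of a fixed dense sequence in $U$ that belongs to $\CC_n$, or $\beta_0$ if there is none. On the event of Lemma \ref{lem:confidence} such a point exists, and $|\hat\lambda-\lambda|\le Cn^{-1/(\alpha(2m+1))}$ for large $n$.

Finally, no inverse root of $\beta_0$ is zero. So for small $U$ there is a fixed circle about the origin on which all the factors $\varphi$ in \eqref{eq:maxprinciple} are bounded away from zero, and inside which $G$ has no pole other than $0$. Integrating $G$ over this circle, with $\tilde\beta=\hat\beta$, gives $|\hat d-d|\le Cn^{-1/\alpha}$.
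\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{thm:global}:}
\emph{Upper bounds.} Let $M=o(\log n)$. Fix $s>1$ and $r\in(1/s,1)$. Let $\hat\lambda$ be the midpoint of the smallest closed interval containing the tempering parameters of all points of $\CC_n$, or $\lambda_+$ if $\CC_n$ is empty. It is measurable, because the endpoints can be computed over a countable dense set.

On the event of Lemma \ref{lem:confidence}, apply Lemma \ref{lem:stability} to any two points of $\CC_n$, with $k=2M$ and $\epsilon_0=e^{-\lambda_+}/(4s)$. The resulting bound tends to zero, so for large $n$
\[
\frac{s|\rho-\tilde\rho|}{s^2-\rho\tilde\rho}\le4(Cn^{-1/\alpha})^{1/(2M+1)}.
\]
Now $|\lambda-\tilde\lambda|\le e^{\lambda_+}|\rho-\tilde\rho|$ and $\rho\tilde\rho\ge e^{-2\lambda_+}$. The true parameter is in $\CC_n$, so the error of $\hat\lambda$ is at most half the length of the interval. Therefore
\begin{equation}\label{eq:upper}
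\RR_n(\K_{p,q})\le2\big(se^{\lambda_+}-s^{-1}e^{-\lambda_+}\big)(Cn^{-1/\alpha})^{1/(2M+1)}.
\end{equation}
This is the upper bound in (a). If $M\to\infty$, then $C^{1/(2M+1)}\to1$. Letting $n\to\infty$ and then $s\downarrow1$ gives the upper bound in (b).

\emph{Lower bounds.} Now let $M$ be arbitrary. Fix $d\in D\cap(-1,1)$, $\lambda_0\in(\lambda_-,\lambda_+)$ and $\epsilon>0$. Put $\rho_0=e^{-\lambda_0}$ and $k=\min\{M,\lceil\log n\rceil\}$. If $k=0$ the product in $F$ is empty, and \eqref{eq:padebound} still holds. Since $\|b\|_1=1$, we can choose $s\in(1,1/R)$ and $\tau_0>0$ with
\[
0<\frac{\|b\|_s}{1-\tau_0^2\|b\|_s^2}\le1+\epsilon,\qquad\psi([-\tau_0,\tau_0])\subset[e^{-\lambda_+},e^{-\lambda_-}].
\]

The $x_i$ are real, so in constructing $\beta(\tau)$ we may divide them freely between the two polynomials. Give at most $p$ of them to $\Phi$ and at most $q$ to $\Theta$. Set any remaining inverse roots of $\Phi$ equal to $e^{-\lambda_+}/(2M)$, and those of $\Theta$ equal to $-e^{-\lambda_+}/(2M)$. For $0<|\tau|\le\tau_0$ the two polynomials are coprime, because $x_i\ne-x_j$. Hence $\beta(\tau)\in\K_{p,q}$. Also $\|A_{\beta(\tau)}^{\pm1}\|_s\le C^{k+1}\le e^{\sqrt n}$ for large $n$. By \eqref{eq:padebound} and \eqref{eq:pair},
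\[
\|\log(A_{\beta(-\tau)}/A_{\beta(\tau)})\|_s\le16\{(1+\epsilon)|\tau|/2\}^{2k+1}.
\]
With $c$ from Lemma \ref{lem:twopoint}, that lemma therefore applies for large $n$ to
\[
\tau_n=\min\Big\{\tau_0,\ \frac2{1+\epsilon}\Big(\frac{c\,n^{-1/\alpha}}{32}\Big)^{1/(2k+1)}\Big\}.
\]
By \eqref{eq:lecam},
\begin{equation}\label{eq:lower}
\RR_n(\K_{p,q})\ge\tfrac12\log\{\psi(\tau_n)/\psi(-\tau_n)\}.
\end{equation}

If $M=o(\log n)$, then $k=M$ for large $n$ and $\tau_n\to0$. The right side of \eqref{eq:lower} is then asymptotic to $\tau_n(1-\rho_0^2)/\rho_0=2\tau_n\sinh\lambda_0$. This gives the lower bound in (a). Letting $n\to\infty$, and then $\epsilon\downarrow0$ and $\lambda_0\uparrow\lambda_+$, gives the lower bound in (b).

For (c), if $M/\log n$ stays away from zero along a subsequence, then so does $\tau_n$, and \eqref{eq:lower} excludes uniform consistency. If $M=o(\log n)$, then \eqref{eq:upper} tends to zero for every fixed $\eta$. Letting $\eta$ decrease slowly enough with $n$ gives a uniformly consistent estimator.
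\hfill$\Box$

\medskip
{\it Proof of Theorem \ref{thm:whittle}:}
Put $h=1+u=A_{\beta_0}/A_\beta$. Choose $s>1$ such that the maps $\beta\mapsto A_\beta^{\pm1}$ are bounded and Lipschitz on $K$ in the norm $\|\cdot\|_s$. By the Lipschitz norm of a function on $K$ we mean its maximum modulus plus its Lipschitz constant. The coefficients $c_j(\beta)$ of $1/A_\beta$ and $h_j(\beta)$ of $h$ have Lipschitz norm $O(s^{-j})$. Fix $\mu\in(0,\alpha/2)$.

\emph{Step 1: the sample correlations.} We claim that
\begin{equation}\label{eq:moment}
\sup_{j\ge1}\EE|C_n(j)|^\mu\le C(n^{2/\alpha}\delta_n)^\mu .
\end{equation}
For $\alpha=2$ this follows from the second moment. For $\alpha<2$, split the sum $C_n(j)$ according to the parity of $\lfloor t/j\rfloor$. Each part is a sum of i.i.d.\ symmetric variables, with tail $\PP(|Z(0)Z(1)|>x)\le Cx^{-\alpha}\log(2+x)$. Truncation at $x$ and Chebyshev's inequality give $\PP(|C_n(j)|>x)\le Cnx^{-\alpha}\log(2+x)$, and \eqref{eq:moment} follows by integration.

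Since $x\mapsto x^\mu$ is subadditive, \eqref{eq:moment} shows that $\sum_{j\ge1}s^{-j}|\xi_n(j)|=O_P(1)$, and that the tails of this series are uniformly small in probability. We have $\chi_0=0$ and $\chi_j=O(s^{-j})$. Therefore
\begin{equation}\label{eq:score}
\langle\chi,\xi_n\rangle\fd\sum_{j\ge1}\chi_j\xi(j)\stackrel d=|\chi|_\alpha\,\xi(1).
\end{equation}

\emph{Step 2: the contrast.} By Parseval's identity,
\[
Q_n(\beta)=\sum_{t\ge1}\Big(\sum_{i=1}^{\min(t,n)}c_{t-i}(\beta)X(i)\Big)^2 .
\]
We make three changes.
\begin{itemize}
\item Drop the terms with $t>n$. Their inner sums have Lipschitz norm at most $C\sum_{i\le n}s^{i-t}|X(i)|$.
\item For $t\le n$, replace the inner sum by $h(B)Z(t)$. The difference has Lipschitz norm at most $C\sum_{i\le0}s^{i-t}|X(i)|$.
\item Expand the squares, and replace $\sum_{t=1}^nZ(t-k)Z(t-l)$ by $C_n(|k-l|)$. The two sums differ by at most $2\max(k,l)$ products of innovations, and the coefficient $h_kh_l$ has Lipschitz norm $O(s^{-k-l})$.
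\end{itemize}
The variables $X(t)$ and $Z(t)$ have finite moments of order $2\mu$. By subadditivity and the Cauchy--Schwarz inequality, the Lipschitz norm of the total error has a $\mu$th moment that is bounded in $n$. So $Q_n(\beta)$ equals $\sum_{k,l\ge0}h_kh_lC_n(|k-l|)$ plus a remainder of Lipschitz norm $O_P(1)$. Since $1/C_n(0)=O_P(\delta_n^2)$, Step 1 gives, uniformly on $K$,
\begin{equation}\label{eq:contrast}
\frac{Q_n(\beta)-Q_n(\beta_0)}{C_n(0)}=|u|_2^2+2\delta_n\langle u,\xi_n\rangle+O_P\big(\delta_n\|u\|_s^2+\delta_n^2|\beta-\beta_0|\big).
\end{equation}
The function $|u|_2^2$ is continuous on $K$, and by Proposition \ref{prop:W}(a) it vanishes only at $\beta_0$. Hence $\beta_n\to\beta_0$ in probability.

\emph{Step 3: local coordinates.} Near $\beta_0$, factor the resonant polynomial as $P\Psi$, where $P(0)=\Psi(0)=1$ and $P$ has degree $m$ and is close to $(1-\rho_0z)^m$. The two factors are coprime at $\beta_0$, so their coefficients are analytic local coordinates. Put $v=z/(1-\rho_0z)$ and $\tau=\rho-\rho_0$. Define $\zeta_1,\dots,\zeta_m$ by
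\[
\frac{P(z)}{(1-\rho_0z)^m}=\sum_{k=0}^m\binom{-\nu d_0}{k}(-\tau v)^k+\sum_{k=1}^m\zeta_kv^k .
\]
Complete them to $\zeta\in\mathbb R^{M+1}$ by adding $d-d_0$ and the deviations from $\beta_0$ of the coefficients of $\Psi$ and of the other polynomial. Then $(\tau,\zeta)$ is an analytic chart centered at $\beta_0$. At $\zeta=0$,
\[
1+u=\Big\{(1-\tau v)^{\nu d_0}\sum_{k=0}^m\binom{-\nu d_0}{k}(-\tau v)^k\Big\}^{\nu}=1+\kappa\tau^{m+1}v^{m+1}+O(\tau^{m+2})
\]
in the norm $\|\cdot\|_s$, where $|\kappa|=|\binom{-\nu d_0}{m+1}|\ne0$.

In particular $\partial_\tau u=0$ at the origin. The full derivative of $u$ there has range $V_{\beta_0}$, of dimension $M+1$. So the derivative in $\zeta$ is an isomorphism $\mathcal L:\mathbb R^{M+1}\to V_{\beta_0}$. Put
\[
\bar u=\mathcal L\zeta+\kappa\tau^{m+1}v^{m+1}.
\]
Since $v^{m+1}\notin V_{\beta_0}$, we have $\|\bar u\|_s\asymp|\bar u|_2\asymp|\zeta|+|\tau|^{m+1}$. Taylor's formula gives
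\begin{equation}\label{eq:cone}
\|u-\bar u\|_s=O\big(|\tau|^{m+2}+|\tau||\zeta|+|\zeta|^2\big)=o(|\bar u|_2).
\end{equation}
As $\beta$ ranges over a neighborhood of $\beta_0$, $\bar u$ ranges over a neighborhood of $0$ in the closed convex cone
\[
\mathcal T=V_{\beta_0}+\{\kappa\tau^{m+1}\chi:\tau\in\mathbb R\}.
\]
This cone is the whole space $V_{\beta_0}\oplus\mathbb R\chi$ if $m$ is even, and a half-space if $m$ is odd.

\emph{Step 4: the limit.} The inequality $Q_n(\beta_n)\le Q_n(\beta_0)$, together with \eqref{eq:contrast} and \eqref{eq:cone}, shows that $y_n:=\bar u(\beta_n)/\delta_n=O_P(1)$. In particular $d_n-d_0=O_P(\delta_n)$.

Let $\pi_n=O_P(1)$ be the element of $V_{\beta_0}\oplus\mathbb R\chi$ that represents the functional $\langle\cdot,\xi_n\rangle$ on that space. At any random parameter in the chart with $\bar u=\delta_ny$ and $y=O_P(1)$, the right side of \eqref{eq:contrast} equals
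\[
\delta_n^2\big\{|y+\pi_n|_2^2-|\pi_n|_2^2+o_P(1)\big\}.
\]
Let $y_n^*$ be the projection of $-\pi_n$ onto $\mathcal T$. With probability tending to one, $\delta_ny_n^*$ is the value of $\bar u$ at a point of $K$. The convexity of $\mathcal T$ and the minimality of $\beta_n$ give
\[
|y_n-y_n^*|_2^2\le|y_n+\pi_n|_2^2-|y_n^*+\pi_n|_2^2\le o_P(1).
\]

Now compare the coordinates along $\chi$. Put $T_n=-\langle\chi,\xi_n\rangle/(\kappa|\chi|_2^2)$. Then $(\rho_n-\rho_0)^{m+1}/\delta_n$ equals $T_n+o_P(1)$ if $m$ is even, and $\max\{T_n,0\}+o_P(1)$ if $m$ is odd. The theorem follows from \eqref{eq:score}, the symmetry of $\xi(1)$, and $\lambda_n-\lambda_0=-e^{\lambda_0}(\rho_n-\rho_0)(1+o_P(1))$.
\hfill$\Box$

\end{document}
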